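# Online Learning of Quantum States from Measurement Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter applies two-outcome measurements $E_1,E_2,\ldots$ to an unknown $n$-qubit state $\rho$, spends one fresh copy on each, and reports the outcomes. Before each round we propose a hypothesis state, and we make a mistake if it mispredicts $\operatorname{Tr}(E_t\rho)$ by more than $\varepsilon$. Aaronson, Chen, Hazan, Kale and Nayak showed that $O(n/\varepsilon^2)$ mistakes suffice if each $\operatorname{Tr}(E_t\rho)$ is revealed to within $\varepsilon/3$. We show that with outcomes alone, the optimal number of mistakes over an unbounded sequence of rounds is the square of this, $\Theta(n^2/\varepsilon^4)$. This holds for $2^{-n/500}\le\varepsilon\le1/10$ and success probability $2/3$. We also determine how the bound improves with more copies per round.

For constant $\varepsilon$, our learner takes time $2^{O(n^2)}$ per round. Under the Strongish Planted Clique Hypothesis, no learner taking time $2^{o(n^2)}$ can guarantee $2^{o(n)}$ mistakes, even with $cn$ copies per round for a small constant $c$. With $Cn$ copies for a large constant $C$, time $2^{O(n)}$ suffices for $O(n)$ mistakes. Finally, again for constant $\varepsilon$ and one copy per round, an arbitrarily small constant systematic error in the outcome probabilities raises the optimal bound over unboundedly many rounds to $\Theta(4^n)$.

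## 1 Introduction

A quantum state on $n$ qubits has about $4^n$ parameters, but one can learn to predict its behaviour after very few errors. Aaronson et al. (2018) proved this in the following game. In round $t$ the learner proposes a state $\omega_t$, and an adversary picks a two-outcome measurement $E_t$. The learner is then told a number $b_t$ within $\varepsilon/3$ of $\operatorname{Tr}(E_t\rho)$. Their Theorem 1 says that the learner can ensure $|\operatorname{Tr}(E_t\omega_t)-\operatorname{Tr}(E_t\rho)|\le\varepsilon$ in all but $O(n/\varepsilon^2)$ rounds, however long the game lasts. Their algorithm runs in time polynomial in the dimension $2^n$.

A laboratory produces outcomes, from which the numbers $b_t$ would have to be estimated. If each measurement is repeated a fixed number of times, some empirical frequencies will eventually be far off, and the theorem will no longer apply. Aaronson et al. address this in their Remark 2. With one outcome per round, their algorithm has expected total squared error $O(\sqrt{Tn})$ after $T$ rounds. This gives $O(\sqrt{Tn}/\varepsilon^2)$ mistakes, a bound that grows polynomially with $T$.

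Can the mistake bound be strengthened so that it needs only outcomes? We show that its independence of $T$ can be kept. Its linearity in $n$ cannot, and under a planted clique assumption neither can its running time.

Suppose each measurement is applied to $k$ fresh copies of $\rho$. Let $M(n,\varepsilon,k,T)$ be the least number of mistakes that a learner can guarantee, with probability at least $2/3$, in $T$ rounds. We allow $T=\infty$.

**Theorem 1.** *Let $n$ be sufficiently large, and let $2^{-n/500}\le\varepsilon\le1/10$, $1\le k\le2^{n/10}$ and $(n/\varepsilon)^{40}\le T\le\infty$. Then, with absolute implied constants,*
$$M(n,\varepsilon,k,T)=\Theta\!\left(\frac{n}{\varepsilon^2}+\frac{n\min\{n,\log T\}}{k\,\varepsilon^4}\right).$$
*In particular, $M(n,\varepsilon,1,\infty)=\Theta(n^2/\varepsilon^4)$.*

The square arises as follows. A state can bias about $n/\varepsilon^2$ measurements by $\Theta(\varepsilon)$, and these can be hidden among $2^{\Omega(n)}$ unbiased ones. To avoid a flood of false alarms, a learner must see about $n/\varepsilon^2$ outcomes of a measurement before believing that it is biased. On each biased measurement, it errs in every round spent waiting.

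The learner achieving Theorem 1 takes time $2^{O(n^2)}$ per round for constant $\varepsilon$, which is quasi-polynomial in the dimension. This appears to be necessary. For $\gamma\in(0,1/2)$, let $\mathrm{PC}(\gamma)$ be the hypothesis that a planted clique of size $\lceil N^\gamma\rceil$ in a random $N$-vertex graph cannot be detected in time $N^{o(\log N)}$. The Strongish Planted Clique Hypothesis of Manurangsi et al. (2021) asserts $\mathrm{PC}(\gamma)$ for some $\gamma$.

**Theorem 2.** *Fix $\gamma\in(0,1/2)$ and $\varepsilon\le1/5$, and assume $\mathrm{PC}(\gamma)$. Let $r=\lceil4/\gamma\rceil$, let $k=k(n)\le n/r$ be an efficiently computable positive integer, and let $T=2^{\lfloor n/r\rfloor+k}$. Then no learner using time $2^{o(n^2)}$ per round can guarantee, for all large $n$ and with probability $2/3$, at most*
$$\tfrac1{40}\,(T/2^k)^\gamma=2^{\Omega(n)}$$
*mistakes in $T$ rounds.*

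If $\mathrm{PC}(\gamma)$ holds for all $\gamma<1/2$, the case $k=1$ shows that the exponent of $T$ in the mistake bound $O(\sqrt{Tn}/\varepsilon^2)$ is optimal among efficient learners. The case $k=\lfloor n/r\rfloor$ shows that efficient learners can be forced to make exponentially many mistakes even when $O(n)$ is achievable. A constant factor more copies removes this gap (Corollary 8).

The original theorem tolerates adversarial error in the feedback, and Theorem 1 tolerates sampling noise. Our last result shows that no polynomial bound tolerates both. Say that the outcomes have *systematic error $\beta$* if, in each round, the adversary may shift their acceptance probability by at most $\beta$.

**Theorem 3.** *Fix constants $k\ge1$, $0<\varepsilon\le1/10$ and $0<\beta\le\varepsilon/16$. With systematic error $\beta$ and $T=\infty$, the least number of mistakes that can be guaranteed with probability $2/3$ is $\Theta(4^n)$.*

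The hard instances for Theorems 1 and 2 are diagonal, so those lower bounds also hold for classical distributions on $n$ bits. In Theorem 3 the quantum case is harder, since $O(2^n)$ mistakes suffice for diagonal states. The hard instance for Theorem 3 uses doubly exponentially many rounds.

Work following Aaronson et al. (2018) has refined their bounds for low-rank or sparse measurements (Chen and Wang, 2020; Bansal and Liu, 2026), changing states (Chen et al., 2024), pure states (Meyer et al., 2025), and highly mixed states (Gong et al., 2025). These papers bound regret, or bound mistakes given accurate feedback. We know of no earlier mistake bound from outcomes alone that is polynomial in $n$ and independent of $T$, and of no superlinear lower bound. For independently drawn measurements, Aaronson (2007) showed that single outcomes keep the sample complexity nearly linear in $n$. Online shadow tomography (Aaronson and Rothblum, 2019; Chen et al., 2026) is a different problem, in which the learner holds the copies and chooses how to measure them.

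The closest classical work concerns online classification with noisy labels. Ben-David et al. (2009) proved an $O(\log|\mathcal H|)$ mistake bound for a finite binary class $\mathcal H$ under bounded noise. They also showed how to turn a mistake-bounded learner into finitely many experts, at the price of a factor $\log T$. Wu et al. (2023) treat general noise and many labels, assuming that different labels have well-separated outcome distributions. Acceptance probabilities have no such separation.

Our upper bound uses the expert construction of Ben-David et al., and removes its dependence on $T$ with a regression filter in the style of Strehl and Littman (2007). It combines the experts by defensive forecasting (Vovk et al., 2005), modified to ignore small disagreements. Amortila et al. (2024) used a similar truncation in batch regression. Our statistical lower bound uses the second-moment method for hidden submatrices (see Butucea and Ingster, 2013).

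Planted clique has been used for regret lower bounds by Awasthi et al. (2015), among others. For other computational lower bounds in quantum learning, see Raza et al. (2024) and Chen et al. (2025).

### 1.1 Structure of the paper

Section 2 fixes the model. Section 3 presents the learner and Section 4 the matching lower bound, which together prove Theorem 1. Section 5 gives the reduction behind Theorem 2, and Section 6 the construction behind Theorem 3. The remaining proofs are in the appendices.

## 2 Preliminaries and definitions

We write $d=2^n$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. A state is a $d\times d$ positive semidefinite matrix of trace one, and a measurement is a matrix $E$ with $0\preceq E\preceq\mathbb I$.

**Learning from outcomes.** A state $\rho$ is fixed. In round $t$ the learner outputs a state $\omega_t$. The adversary, knowing $\rho$, $\omega_t$ and the past, chooses $E_t$. The learner receives $E_t$ and $k$ independent bits $Y_{t,1},\ldots,Y_{t,k}$ of mean $\mu_t:=\operatorname{Tr}(E_t\rho)$. Its *prediction* is $z_t:=\operatorname{Tr}(E_t\omega_t)$, and the round is a *mistake* if $|z_t-\mu_t|>\varepsilon$. With systematic error $\beta$, the bits have a mean $\mu_t'$ chosen by the adversary subject to $|\mu_t'-\mu_t|\le\beta$. Mistakes are still measured against $\mu_t$.

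Our learners are deterministic. Our lower bounds hold even for randomized learners that are shown all the measurements in advance and output only the numbers $z_t$.

**Matrix multiplicative weights.** For a positive definite state $\omega$ and a real number $\eta$, let
$$\mathcal U(\omega,E,\eta):=\frac{\exp(\log\omega+\eta E)}{\operatorname{Tr}\exp(\log\omega+\eta E)}.$$
This is the update of Tsuda et al. (2005). The relative entropy $\mathrm D(\rho\|\omega)=\operatorname{Tr}\rho(\log\rho-\log\omega)$ is nonnegative, and $\mathrm D(\rho\|\mathbb I/d)\le n$. We use the standard inequality
$$\mathrm D(\rho\|\omega)-\mathrm D(\rho\|\,\mathcal U(\omega,E,\eta))\ \ge\ \eta\operatorname{Tr}\big(E(\rho-\omega)\big)-\eta^2/8,\tag{1}$$
whose proof is recalled in Appendix A.

**Computation.** The running times of our algorithms count real arithmetic operations, with a matrix exponential charged $\operatorname{poly}(d)$. Formally, $\mathrm{PC}(\gamma)$ says that no randomized $N^{o(\log N)}$-time algorithm does both of the following for all large $N$:

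- accept $G(N,1/2)$ with probability at most $1/3$;
- accept with probability at least $2/3$ once a uniformly random set of $\lceil N^\gamma\rceil$ vertices is made a clique.

## 3 Learning Using Denoised Outcomes

In this section we prove the upper bound in Theorem 1.

**Theorem 4.** *Let $0<\varepsilon<1$, $k\ge1$ and $2\le T\le\infty$, and put $\Lambda=\min\{\log T,\ n+\log(1/\varepsilon)\}$. With probability at least $4/5$, Algorithm 1 makes*
$$O\!\left(\frac n{\varepsilon^2}+\frac{n\Lambda}{k\varepsilon^4}\right)$$
*mistakes in $T$ rounds. It uses time $k\cdot2^{O(n\Lambda/\varepsilon^2)}$ per round.*

The plan is to manufacture feedback $b_t$ from the outcomes and pass it to the learner of Aaronson et al. (2018). We need three lemmas, proved in Appendix B. The first says that this learner tolerates occasional bad feedback.

**Lemma 5.** *Start from $\omega_1=\mathbb I/d$. Given $b_t$ after round $t$, set $\omega_{t+1}=\mathcal U(\omega_t,E_t,\frac\varepsilon2\operatorname{sign}(b_t-z_t))$ if $|b_t-z_t|>\varepsilon/2$, and $\omega_{t+1}=\omega_t$ otherwise. This rule makes at most $(16n+48Q)/\varepsilon^2$ mistakes, where*
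$$Q:=\sum_t\big(|b_t-\mu_t|-\varepsilon/4\big)_+^2.$$

Set $\delta:=\varepsilon/8$. The second lemma uses the linearity of $\mu_t$ in $E_t$ to dispose of all but exponentially many rounds.

**Lemma 6.** *Let $R=256\,d^{16}/\delta^8$. There is a filter, running in time $\operatorname{poly}(d)$ per round, that on seeing $E_t$ either flags round $t$ or outputs a number $\hat\mu_t\in[0,1]$. It flags at most $R$ rounds in total. With probability at least $9/10$, it satisfies $|\hat\mu_t-\mu_t|\le\delta$ in every unflagged round.*

The third lemma combines a finite set $\mathcal H$ of experts. Each expert $f$ announces $f_t\in[0,1]$ before the outcomes of round $t$. Even the best expert will be off by up to $\delta$ in each round, and we must keep these small errors from accumulating. We therefore let an expert bet against our forecast only when the two differ by more than $\delta$. Define
$$\phi(x):=\operatorname{sign}(x)\,(|x|-\delta)_+.$$

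Give each expert an initial weight $w_f=1$, and process the outcomes one at a time. Before reading $Y_{t,i}$, let $p_{t,i}$ be the least $p\in[0,1]$ with
$$\sum_{f\in\mathcal H}w_f\,\phi(f_t-p)=0.\tag{2}$$
A solution exists because the left side is continuous, nonnegative at $p=0$, and nonpositive at $p=1$. Then update
$$w_f\leftarrow w_f\Big(1+\tfrac14\,\phi(f_t-p_{t,i})\,(Y_{t,i}-p_{t,i})\Big).\tag{3}$$
At the end of the round, set $b_t:=\frac1k\sum_ip_{t,i}$.

**Lemma 7.** *Let $f_t^*$ be a process such that*

1. *$f_t^*$ is determined before the outcomes of round $t$ are drawn, and*
2. *on every sample path, some expert $f$, which may depend on the path, has $f_t=f_t^*$ for all $t$.*

*Let $\mathcal G$ be the event that, in every round, the outcomes are drawn with a mean within $\delta$ of $f_t^*$. Then, outside an event of probability at most $1/10$, $\mathcal G$ implies*
$$\sum_t\big(|b_t-f_t^*|-\delta\big)_+^2\le\frac{8\log(10|\mathcal H|)}{k}.$$

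It remains to choose the experts. Let $R'=\min\{T,\lfloor R\rfloor\}$ and $\ell=\lfloor n/(2\delta^2)\rfloor$. An expert is a list of at most $\ell$ pairs $(j,\sigma)\in[R']\times\{\pm1\}$, so $|\mathcal H|\le(2R'+1)^\ell$. Each expert keeps its own state $\varphi$, initially $\mathbb I/d$.

In an unflagged round, every expert announces $\hat\mu_t$. If $t$ is the $j$th flagged round, an expert goes through the pairs $(j,\sigma)$ on its list in order, replacing $\varphi$ by $\mathcal U(\varphi,E_t,4\delta\sigma)$ for each. It then announces $\operatorname{Tr}(E_t\varphi)$.

> **Algorithm 1: Learning from outcomes**
>
> Set $\omega_1=\mathbb I/d$, and $w_f=1$ for all $f\in\mathcal H$. For $t=1,2,\ldots$:
>
> 1. Output $\omega_t$ and receive $E_t$.
> 2. Run the filter and compute each expert's announcement $f_t$.
> 3. Process the $k$ outcomes by (2) and (3), obtaining $b_t$.
> 4. Compute $\omega_{t+1}$ by the rule of Lemma 5.

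*Proof of Theorem 4.* Consider an observer who knows $\rho$ and keeps a state $\varphi$, initially $\mathbb I/d$. In an unflagged round it announces $f_t^*=\hat\mu_t$. In a flagged round, as long as $|\mu_t-\operatorname{Tr}(E_t\varphi)|>\delta$, it replaces $\varphi$ by $\mathcal U(\varphi,E_t,4\delta\sigma)$, where $\sigma=\operatorname{sign}(\mu_t-\operatorname{Tr}(E_t\varphi))$. It then announces $f_t^*=\operatorname{Tr}(E_t\varphi)$.

By (1), each step lowers $\mathrm D(\rho\|\varphi)$ by at least $4\delta^2-2\delta^2=2\delta^2$. The observer therefore takes at most $\ell$ steps in total, and the list of these steps is an expert. So $f^*$ meets both conditions of Lemma 7. The event $\mathcal G$ holds whenever the filter succeeds.

With probability at least $4/5$, then, both $\mathcal G$ and the conclusion of Lemma 7 hold. On $\mathcal G$ we have $(|b_t-\mu_t|-2\delta)_+\le(|b_t-f_t^*|-\delta)_+$. Since $2\delta=\varepsilon/4$,
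$$Q\le\frac{8\log(10|\mathcal H|)}k=O\!\left(\frac{n\Lambda}{k\varepsilon^2}\right).$$
Lemma 5 now gives the mistake bound. Equation (2) is piecewise linear in $p$, so each round takes time $k\cdot\operatorname{poly}(|\mathcal H|,d)$. ∎

With enough copies per round, the experts can be dropped.

**Corollary 8.** *There is a constant $C$ such that, if $k\ge C(n+\log(1/\varepsilon))/\varepsilon^2$, some learner using time $\operatorname{poly}(d,k)$ per round makes at most $16n/\varepsilon^2$ mistakes over infinitely many rounds, with probability at least $4/5$.*

*Proof.* Let $b_t$ be $\hat\mu_t$ in unflagged rounds and the empirical mean in flagged rounds. A round is flagged before its outcomes are drawn. By Hoeffding's inequality, the probability that some flagged round has $|b_t-\mu_t|>\varepsilon/4$ is therefore at most $2Re^{-k\varepsilon^2/8}\le1/10$. Hence $Q=0$ with probability at least $4/5$, and Lemma 5 applies. ∎

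## 4 A Lower Bound Using Hidden Submatrices

We now prove the lower bound in Theorem 1, in a stronger form. Throughout this section, $o(1)$ refers to $n\to\infty$, uniformly in the other parameters.

**Theorem 9.** *Under the hypotheses of Theorem 1, for every learner there are a diagonal state and a fixed sequence of at most $T$ diagonal projectors on which, with probability $1-o(1)$, the learner makes*
$$\Omega\!\left(\frac n{\varepsilon^2}+\frac{n\min\{n,\log T\}}{k\varepsilon^4}\right)$$
*mistakes.*

Let $T_0=\min\{T,2^{n/10}\}$, and set
$$a=5\varepsilon,\qquad m=\frac n{10a^2},\qquad B=\lfloor\sqrt{T_0}\rfloor,\qquad L=1+\Big\lfloor\frac{\log B}{8ka^2}\Big\rfloor,\qquad s=2^{\lfloor n/4\rfloor}.$$
For large $n$ we have $T_0\ge(n/\varepsilon)^{40}$, while $m,L\le n/\varepsilon^2$. Hence
$$m,L\le B^{1/8},\qquad BL\le T_0,\qquad(1+a^2)^{k(L-1)}\le B^{1/8}.\tag{4}$$

**The real experiment.** Draw independent bits $J_1,\ldots,J_B$ of mean $q:=m/B$, and put $\nu_j=(1+aJ_j)/2$. Split $[d]$ into $s$ groups of equal size, and form a set $S$ by choosing one uniformly random element from each group.

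Given $J$ and $S$, draw a matrix $G\in\{0,1\}^{B\times d}$ with independent entries. The entry $G_{jx}$ has mean $\nu_j$ if $x\in S$, and mean $1/2$ otherwise. Let
$$\rho=\frac1s\sum_{x\in S}|x\rangle\langle x|,\qquad F_j=\sum_xG_{jx}|x\rangle\langle x|.$$
The game consists of $B$ blocks of $L$ rounds, and every round of block $j$ uses the measurement $F_j$. Let $Y$ denote all the outcomes.

**The ideal experiment.** Draw $J$ in the same way. Given $J$, let the outcomes be independent bits, with mean $\nu_j$ in block $j$. Let $G$ be uniformly random and independent of $(J,Y)$.

In either experiment, call a round of block $j$ *misclassified* if
$$\mathbf 1[z_t\ge\tfrac12+\tfrac a4]\ne J_j.$$
The following two lemmas are proved in Appendix C.

**Lemma 10.** *The laws of $(J,G,Y)$ in the two experiments are at total variation distance $o(1)$. In the real experiment, with probability $1-o(1)$, every $j$ satisfies $|\operatorname{Tr}(F_j\rho)-\nu_j|<\varepsilon/4$.*

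**Lemma 11.** *In the ideal experiment, every learner misclassifies at least $mL/4$ rounds with probability $1-o(1)$.*

*Proof of Theorem 9.* The number of misclassified rounds is a function of $(J,G,Y)$ and the learner's coins. By the two lemmas, it is at least $mL/4$ with probability $1-o(1)$ in the real experiment too.

A misclassified round of block $j$ has $|z_t-\nu_j|\ge a/4=5\varepsilon/4$. On the event in the second part of Lemma 10, every such round is a mistake. Finally, $L\ge\max\{1,\log B/(8ka^2)\}$ and $\log B=\Omega(\min\{n,\log T\})$, so $mL/4$ has the required order. Averaging over $(J,S,G)$ gives a fixed instance. ∎

**Remark 1:** Since the measurements are diagonal, $\rho$ can be replaced by the uniform superposition over $S$. Theorem 1 therefore also holds when $\rho$ is promised to be pure.

## 5 A Lower Bound Using Planted Cliques

In Section 4, the biased measurements were so few that the matrix $G$ revealed almost nothing about them. We now plant many more. They can then be found in principle, but finding them amounts to finding a planted clique.

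The difficulty is that a reduction must supply outcomes without knowing the state. We handle this by drawing the outcomes first, and placing the rows of the graph only in rounds whose outcomes are all $1$. We also use a tensor power to make the unplanted measurements almost exactly unbiased.

Given a graph on $N$ vertices, set
$$K=\lceil N^\gamma\rceil,\qquad u=\lfloor N/2\rfloor,\qquad\lambda=\lceil\log_2N\rceil,\qquad n=r\lambda,\qquad T=2^{\lambda+k}.$$
Let $A\in\{\pm1\}^{u\times u}$ record the adjacencies between the first $u$ vertices and the next $u$, with $+1$ for an edge. Identify $[u]^r$ with a subset of the $2^n$ basis states. For $v\in\{\pm1\}^u$, define the projector
$$E(v)=\sum_{x\in[u]^r}\frac{1+v_{x_1}\cdots v_{x_r}}2\,|x\rangle\langle x|.$$
For nonempty $S\subseteq[u]$, let $\rho_S$ be the uniform mixture of the basis states in $S^r$, and let $\bar v_S$ be the average of $v$ over $S$. Then
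$$\operatorname{Tr}(E(v)\rho_S)=\tfrac12\big(1+\bar v_S^{\,r}\big).\tag{5}$$

> **Algorithm 2: Detecting a clique using a learner**
>
> 1. Draw $Y\in\{0,1\}^{T\times k}$ uniformly. Call a round *full* if all its $k$ bits are $1$. Reject if fewer than $u$ rounds are full.
> 2. Assign the rows of $A$ to full rounds by a uniformly random injection. Let $v_t$ be the row assigned to round $t$ if there is one, and a fresh uniform sign vector otherwise.
> 3. Run the learner on the measurements $E(v_t)$ and the outcomes $Y$. Let $W$ be the set of rows of $A$ whose rounds have $z_t\ge3/4$.
> 4. Accept if $|W|\ge K/4$ and at least $K/4$ columns $x$ satisfy $\sum_{i\in W}A_{ix}\ge|W|/2$. Otherwise reject.

Appendix D shows that, when a clique is planted, the learner's input is statistically close to a true run of the game on a state $\rho_S$. Theorem 2 follows from this.

**Remark 2:** The reduction uses the learner as a black box and has overhead polynomial in $N$. To rule out learners running in time $2^{O(n)}$, it is therefore enough to assume that the planted clique cannot be detected in polynomial time.

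## 6 Learning with Systematic Error

Lemma 6 exploits the fact that tiny biases, accumulated over many rounds, eventually reveal the state. An adversary allowed a systematic error can erase those biases. It can then use any family of nearly orthogonal observables as decoys, and such families can be very large.

**Lemma 12.** *There is an absolute constant $c>0$ such that, for fixed $\beta>0$ and large $n$, there are $B=\lfloor e^{c\beta^2d^2}\rfloor$ traceless Hermitian unitaries $X_1,\ldots,X_B$ with $|\operatorname{Tr}(X_iX_j)|\le4\beta d$ for all $i\ne j$.*

Set $\rho_i=(\mathbb I+X_i/2)/d$ and $F_j=(\mathbb I+X_j)/2$. Then $\operatorname{Tr}(F_i\rho_i)=3/4$, while $\operatorname{Tr}(F_j\rho_i)$ is within $\beta$ of $1/2$ for $j\ne i$. The adversary makes the outcomes of these other measurements exactly fair. The learner must then find one biased coin among $B$, which costs $\Omega(\log B)$ mistakes for constant $k$. Appendix E proves the lemma and both directions of Theorem 3.

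## 7 Open Problems

Theorem 2 concerns horizons $2^{cn}$ for a small constant $c$. Over an unbounded horizon, with constant $\varepsilon$ and one copy per round, can an efficient learner make $(4-c')^n$ mistakes for some $c'>0$? What is the analogue of Theorem 1 for measurements with many outcomes? Finally, the lower bound in Theorem 9 uses random projectors with exponentially long descriptions. Does the same bound hold for local measurements?

## References

S. Aaronson. The learnability of quantum states. *Proc. R. Soc. A*, 463, 2007.

S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018. arXiv:1802.09025.

S. Aaronson and G. Rothblum. Gentle measurement of quantum states and differential privacy. *STOC*, 2019.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

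P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. *COLT*, 2015.

A. Bansal and J. Liu. Online learning of quantum states under structure. arXiv:2608.05740, 2026.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

C. Butucea and Y. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19, 2013.

S. Chen, W. Gong, J. Haferkamp, and Y. Quek. Information-computation gaps in quantum learning via low-degree likelihood. arXiv:2505.22743, 2025.

S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

X. Chen, E. Hazan, T. Li, Z. Lu, X. Wang, and R. Yang. Adaptive online learning of quantum states. *Quantum*, 8:1471, 2024.

Y. Chen and X. Wang. More practical and adaptive algorithms for online quantum state learning. arXiv:2006.01013, 2020.

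W. Gong, T. Li, X. Wang, and Z. Zhang. Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv:2509.08911, 2025.

P. Manurangsi, A. Rubinstein, and T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. *ITCS*, 2021.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

M. Meyer, S. Adhikary, N. Guo, and P. Rebentrost. Online learning of pure states is as hard as mixed states. arXiv:2502.00823, 2025.

A. Raza, M. Caro, J. Eisert, and S. Khatri. Online learning of quantum processes. arXiv:2406.04250, 2024.

A. Strehl and M. Littman. Online linear regression and its application to model-based reinforcement learning. *NeurIPS*, 2007.

K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6, 2005.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

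C. Wu, A. Grama, and W. Szpankowski. Robust online classification: From estimation to denoising. arXiv:2309.01698, 2023.

## A Auxiliary Lemmas

*Proof of (1).* The left side equals $\eta\operatorname{Tr}(E\rho)-\log\operatorname{Tr}\exp(\log\omega+\eta E)$. By the Golden–Thompson inequality, the last trace is at most $\operatorname{Tr}(\omega e^{\eta E})$. This is the moment generating function of a $[0,1]$-valued random variable with mean $\operatorname{Tr}(E\omega)$. By Hoeffding's lemma, its logarithm is at most $\eta\operatorname{Tr}(E\omega)+\eta^2/8$. ∎

We also use the following standard facts.

**Lemma 13.** *(a) Suppose $P_1$ has density $Z$ with respect to $P_0$. Then $\mathrm{TV}(P_0,P_1)\le\frac12\sqrt{\mathbb E_0Z^2-1}$, and every event $\mathcal A$ satisfies $P_1(\mathcal A)\le\sqrt{\mathbb E_0Z^2\cdot P_0(\mathcal A)}$.*

*(b) Two sequences of independent bits, with means $x_i\in[0,1]$ and $y_i\in[1/4,3/4]$, are at total variation distance at most $\sqrt{3\sum_i(x_i-y_i)^2}$.*

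*Proof.* Both claims in (a) are instances of Cauchy–Schwarz. For (b), the relative entropy of the $i$th pair is at most $(x_i-y_i)^2/(y_i(1-y_i))\le6(x_i-y_i)^2$. Sum over $i$ and apply Pinsker's inequality. ∎

## B Proofs of Lemmas 5, 6 and 7

*Proof of Lemma 5.* Let $e_t=(|b_t-\mu_t|-\varepsilon/4)_+$. In a round with an update, $\operatorname{sign}(b_t-z_t)\,(\mu_t-z_t)\ge\varepsilon/4-e_t$. By (1), $\mathrm D(\rho\|\omega_t)$ then falls by at least
$$\frac\varepsilon2\Big(\frac\varepsilon4-e_t\Big)-\frac{\varepsilon^2}{32}\ \ge\ \frac{\varepsilon^2}{16}-2e_t^2,$$
where we used $\varepsilon e_t/2\le\varepsilon^2/32+2e_t^2$. The total fall is at most $n$, so there are at most $16(n+2Q)/\varepsilon^2$ updates.

A mistake without an update has $|b_t-\mu_t|>\varepsilon/2$, and hence $e_t>\varepsilon/4$. There are at most $16Q/\varepsilon^2$ such rounds. ∎

*Proof of Lemma 6.* Identify the Hermitian matrices, under the trace inner product, with $\mathbb R^\Delta$, where $\Delta=d^2$. Then $E_t$ becomes a vector $x_t$ with $\|x_t\|^2\le d$, and $\rho$ becomes a vector $\theta$ with $\|\theta\|\le1$. With sums over the flagged rounds $\tau<t$, let
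$$V_t=\mathbb I+\sum_\tau x_\tau x_\tau^{\mathsf T},\qquad\hat\theta_t=V_t^{-1}\sum_\tau Y_{\tau,1}\,x_\tau.$$
Put $\alpha=\delta^4/(8\Delta^3)$. Flag round $t$ if $x_t^{\mathsf T}V_t^{-1}x_t>\alpha$. Otherwise output $\langle x_t,\hat\theta_t\rangle$, clipped to $[0,1]$.

Each flag multiplies $\det V_t$ by more than $1+\alpha$. After $j$ flags, the AM–GM inequality gives $\det V_t\le(\operatorname{Tr}V_t/\Delta)^\Delta\le(1+j)^\Delta$. Since $\log(1+x)\le\sqrt x$, we obtain $j\alpha/2\le\Delta\sqrt j$. Thus $j\le(2\Delta/\alpha)^2=R$. It also follows that
$$\log\det V_t\le2\Delta\log(1+2\Delta/\alpha)\le2\Delta\sqrt{2\Delta/\alpha}.$$

We now use Theorem 2 of Abbasi-Yadkori et al. (2011). For adaptively chosen regressors, conditionally $\frac12$-sub-Gaussian noise and $\|\theta\|\le1$, it states that with probability at least $9/10$, simultaneously for all $t$,
$$\|V_t^{1/2}(\hat\theta_t-\theta)\|\le1+\tfrac12\sqrt{\log\det V_t+2\log10}.$$
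It applies here with regressor $x_t$ in flagged rounds and $0$ in the others. The square of the right side is at most $5+\frac12\log\det V_t$. In an unflagged round, Cauchy–Schwarz therefore gives
$$\langle x_t,\hat\theta_t-\theta\rangle^2\le\alpha\Big(5+\Delta\sqrt{2\Delta/\alpha}\Big)=5\alpha+\frac{\delta^2}2\le\delta^2.$$
Clipping can only reduce the error. ∎

*Proof of Lemma 7.* Each factor in (3) lies in $[3/4,5/4]$, so the weights stay positive. By (2), their sum never changes. Every weight is therefore at most $|\mathcal H|$ at all times.

Let $g_{t,i}=\phi(f_t^*-p_{t,i})$, and let $W^*$ be the running product of the factors $1+\frac14g_{t,i}(Y_{t,i}-p_{t,i})$. By condition 2, on every path $W^*$ equals the weight of some expert. Hence $W^*\le|\mathcal H|$.

Consider one outcome $Y$, drawn with a mean $\mu$ satisfying $|\mu-f_t^*|\le\delta$, and drop the indices. By condition 1, $g$ and $p$ are determined before $Y$ is drawn. If $g>0$, then $\mu-p\ge f_t^*-\delta-p=g$, and the case $g<0$ is symmetric. So $g(\mu-p)\ge g^2$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
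$$\mathbb E\left[\frac1{1+\frac14g(Y-p)}\ \middle|\ \text{past}\right]\le1-\frac{g^2}4+\frac{g^2}8\le e^{-g^2/8}.$$

Stop the process $\exp(\frac18\sum g_{t,i}^2)/W^*$ just before the outcomes of the first round that violates $\mathcal G$. Whether a round violates $\mathcal G$ is determined before its outcomes, so this is a stopping time. The stopped process is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $10$ forever with probability at least $9/10$.

On $\mathcal G$ the process is never stopped, and we obtain
$$\sum_{t,i}g_{t,i}^2\le8\log(10|\mathcal H|).$$
Finally, $p\mapsto(|p-f_t^*|-\delta)_+^2$ is convex, so $(|b_t-f_t^*|-\delta)_+^2\le\frac1k\sum_ig_{t,i}^2$. ∎

## C Proofs of Lemmas 10 and 11

*Proof of Lemma 10.* Given $(J,S)$, the number $\operatorname{Tr}(F_j\rho)$ is an average of $s$ independent bits of mean $\nu_j$. Thus
$$\mathbb E\big(\operatorname{Tr}(F_j\rho)-\nu_j\big)^2\le\frac1{4s}.$$
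By Chebyshev's inequality and a union bound, the second claim fails with probability at most $4B/(s\varepsilon^2)=o(1)$.

For the first claim, begin by changing the mean of the outcomes in block $j$ from $\operatorname{Tr}(F_j\rho)$ to $\nu_j\in[1/2,3/4]$. By Lemma 13(b) and Jensen's inequality, this moves the joint law by at most $\sqrt{kBL/s}$. This is $o(1)$, because $kBL\le2^{n/5}$.

After this change, $Y$ is independent of $G$ given $J$, and $(J,Y)$ has its ideal law. It remains to compare the law of $G$ given $J$ with the uniform law. The density of the former with respect to the latter is
$$Z=\mathbb E_S\prod_{j:J_j=1}\ \prod_{x\in S}\big(1+a(2G_{jx}-1)\big).$$
Let $h=\sum_jJ_j$, and let $S'$ be an independent copy of $S$. Then $|S\cap S'|$ is binomial with parameters $s$ and $s/d$. Under uniform $G$, therefore,
$$\mathbb E Z^2=\mathbb E_{S,S'}(1+a^2)^{h|S\cap S'|}\le e^\xi,\qquad\text{where }\xi:=\frac{s^2}d(1+a^2)^h.$$
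By Lemma 13(a), the distance given $J$ is at most $\min\{1,\frac12\sqrt{e^\xi-1}\}\le\sqrt\xi$. Averaging over $J$,
$$\big(\mathbb E\sqrt\xi\big)^2\le\mathbb E\xi=\frac{s^2}d(1+qa^2)^B\le2^{-n/2}e^{n/10}=o(1).$$
This proves the first claim. ∎

*Proof of Lemma 11.* Fix $G$ and the learner's coins, which are independent of $(J,Y)$. Call block $j$ *biased* if $J_j=1$, and *marked* if one of its rounds has $z_t\ge\frac12+\frac a4$. An unmarked biased block contains $L$ misclassified rounds, and a marked unbiased block contains at least one.

Since $m\ge2n/5$, the number of biased blocks lies in $[m/2,2m]$ with probability $1-o(1)$. Suppose that this holds and that fewer than $mL/4$ rounds are misclassified. Then more than $m/4$ biased blocks are marked, and at most $2m+mL/4\le3mL$ blocks are marked in all.

Let $\mathcal A_j$ be the event that block $j$ is among the first $\lfloor3mL\rfloor$ marked blocks, and let $H=\sum_jJ_j\mathbf 1[\mathcal A_j]$. In the situation just described, $H>m/4$. By Markov's inequality, it suffices to show that $\mathbb EH=o(m)$.

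The event $\mathcal A_j$ depends only on the earlier blocks, which are independent of $J_j$, and on the first $k(L-1)$ outcomes of block $j$. The likelihood ratio of one biased outcome to a fair one has second moment $1+a^2$. By Lemma 13(a) and (4),
$$\Pr[\mathcal A_j\mid J_j=1]\le\sqrt{B^{1/8}\Pr[\mathcal A_j\mid J_j=0]}.$$
At most $3mL$ of the events $\mathcal A_j$ occur, and $q\le1/2$. Hence $\sum_j\Pr[\mathcal A_j\mid J_j=0]\le6mL$. By Cauchy–Schwarz and (4),
$$\mathbb EH\le q\sqrt{B\cdot B^{1/8}\cdot6mL}\le\sqrt6\,m\,B^{-5/16}=o(m),$$
as required. ∎

## D Proof of Theorem 2

Suppose such a learner exists. Algorithm 2 then runs in time $T\cdot(2^{O(n)}+2^{o(n^2)})=N^{o(\log N)}$. Since $N\le2^\lambda\le2N$, the learner's mistake bound is $2^{\lambda\gamma}/40\le K/20$. Since $k\le\lambda$, we also have $kT=O(N^2\log N)$.

**No planted clique.** If the algorithm accepts, then $A$ has an $i\times j$ submatrix with $i,j\ge K/4$ whose entries average at least $1/2$. By Hoeffding's inequality, this has probability at most
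$$\sum_{i,j\ge K/4}N^{i+j}e^{-ij/8}.$$
This is $o(1)$, because $ij\ge(i+j)K/8$ and $K/\log N\to\infty$.

**A planted clique.** Let $P$ and $S$ be the sets of rows and columns of $A$ that belong to the clique. With probability $1-o(1)$, both have size between $K/3$ and $K$. Condition on such $P$ and $S$, and let $h=|P|$.

We compare the simulation with the following true run of the game. The state is $\rho_S$. Choose a uniformly random set $I\subseteq[T]$ of size $h$. Draw independent uniform sign vectors $v_t$, except that $v_t$ equals $+1$ on $S$ when $t\in I$. Present the measurements $E(v_t)$ with their true outcomes $Y$.

By (5), $\mu_t=1$ for $t\in I$. For $t\notin I$, the moment bound for sums of random signs gives
$$\mathbb E(\mu_t-\tfrac12)^2\le(2r-1)!!\,|S|^{-r}=O(N^{-4}).\tag{6}$$
So with probability $1-o(1)$, every $t\notin I$ has $|\mu_t-\frac12|<\frac1{20}$. On this event, with $\hat I=\{t:z_t\ge3/4\}$, every round in the symmetric difference $\hat I\triangle I$ is a mistake. The learner's guarantee gives
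$$\Pr\big[\,|\hat I\triangle I|\le K/20\,\big]\ge2/3-o(1).\tag{7}$$

Now modify the run by replacing the outcomes outside $I$ with fair bits. By (6) and Lemma 13(b), this moves the law of $(I,v,Y)$ by $O(\sqrt{kT/N^4})=o(1)$. The modified run has three properties.

1. The law of $Y$ is within $o(1)$ of uniform. To see this, let $I'$ be an independent copy of $I$. The density of $Y$ has second moment
$$\mathbb E\,2^{k|I\cap I'|}=\sum_j(2^k-1)^j\,\mathbb E\binom{|I\cap I'|}j\le\sum_j\binom hj\Big(\frac{2^kh}T\Big)^j\le e^{h^2/2^\lambda}.$$
This is $1+o(1)$, since $h\le K=o(\sqrt N)$. Now apply Lemma 13(a).
2. Given $Y$, the set $I$ is a uniformly random $h$-subset of the full rounds.
3. Given $(Y,I)$, the vectors $v_t$ are independent and uniform, subject to equalling $+1$ on $S$ for $t\in I$.

In Algorithm 2, the number of full rounds is binomial with mean $2^\lambda\ge2u$, so step 1 rejects with probability $o(1)$. Otherwise, let $I$ be the set of rounds assigned to the rows in $P$. Properties 2 and 3 then hold exactly, and $Y$ was drawn uniformly. The simulated law of $(I,v,Y)$ is therefore within $o(1)$ of its law in the true run. So (7) holds in the simulation as well.

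On the event in (7), we have $|W\triangle P|\le K/20$. It follows that
$$|W|\ge\frac K3-\frac K{20}\ge\frac K4\qquad\text{and}\qquad|W\setminus P|\le\frac{|W|}5.$$
Every column $x\in S$ then satisfies $\sum_{i\in W}A_{ix}\ge3|W|/5$, and the algorithm accepts.

Algorithm 2 thus accepts with probability $o(1)$ without a planted clique, and at least $2/3-o(1)$ with one. Modify it to accept outright with probability $1/4$. The two probabilities become $1/4+o(1)$ and at least $3/4-o(1)$, contradicting $\mathrm{PC}(\gamma)$. ∎

## E Proof of Theorem 3

*Proof of Lemma 12.* We use concentration on the unitary group (Meckes, 2019, Theorem 5.17). There is an absolute constant $c>0$ such that, if $d\ge4$, $U$ is a Haar-random $d\times d$ unitary, and $g$ is $\kappa$-Lipschitz in the Hilbert–Schmidt norm, then
$$\Pr[\,|g(U)-\mathbb Eg(U)|\ge x\,]\le2e^{-cdx^2/\kappa^2}.$$

Fix a traceless Hermitian unitary $X$, and let $X_j=U_jXU_j^\dagger$ for independent Haar-random $U_j$. For fixed $X_i$, the function $g(U)=\operatorname{Tr}(X_iUXU^\dagger)/d$ has mean zero and is $2/\sqrt d$-Lipschitz. Each pair therefore violates the required bound with probability at most $2e^{-4c\beta^2d^2}$. A union bound over the fewer than $B^2/2$ pairs completes the proof. ∎

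**Lower bound.** Take $\rho_i$ and $F_j$ from Section 6, with $i$ uniform in $[B]$. Play $B$ blocks of $L=\lfloor(\log B)/k\rfloor$ rounds each, using $F_j$ in block $j$. The outcomes have mean $3/4$ in block $i$, and the adversary shifts their mean to $1/2$ in every other block.

Call a block *marked* if one of its rounds has $z_t\ge5/8$. Since $1/8-\beta>\varepsilon$, every marked block other than $i$ contains a mistake. If block $i$ is unmarked, it contains $L$ mistakes. Let $\mathcal A_j$ be the event that block $j$ is among the first $L$ marked blocks. Making fewer than $L$ mistakes then requires $\mathcal A_i$.

Let $P_i$ be the law of the outcomes and the learner's coins when the state is $\rho_i$, and let $P_0$ be their law when all outcomes are fair. We have $\sum_jP_0(\mathcal A_j)\le L$. The density of $P_i$ with respect to $P_0$ has second moment $(5/4)^{kL}\le B^{1/4}$. By Lemma 13(a) and Jensen's inequality,
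$$\frac1B\sum_iP_i(\mathcal A_i)\le\sqrt{B^{1/4}L/B}=o(1).$$
So for some $i$, the learner makes at least $L=\Omega(\beta^24^n/k)$ mistakes with probability $1-o(1)$.

**Upper bound.** By a volume argument, the states have an $(\varepsilon/16)$-net in trace norm of size at most $(48/\varepsilon)^{d^2}$. Run Algorithm 1 without the filter, using one expert $f_t=\operatorname{Tr}(E_t\varphi)$ for each $\varphi$ in the net.

Let $f^*$ be the expert whose state is nearest to $\rho$. In every round, $|f_t^*-\mu_t|\le\varepsilon/16$, and hence $|f_t^*-\mu_t'|\le\varepsilon/16+\beta\le\delta$. So the event $\mathcal G$ of Lemma 7 always holds. With probability at least $9/10$,
$$Q\le\sum_t\big(|b_t-f_t^*|-\delta\big)_+^2=O\!\left(\frac{d^2\log(1/\varepsilon)}k\right).$$
Lemma 5 now bounds the number of mistakes by $O(4^n)$. For diagonal states, a net of size $(48/\varepsilon)^d$ suffices, and the same argument gives $O(2^n)$. ∎
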